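\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\theoremstyle{plain}
\newtheorem{goal}{Goal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\ALG}{\textsc{ALG}}

\title{A note about trading consistency for robustness\\ in the learning-augmented secretary problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the secretary problem with a predicted value for every candidate.
The best robustness of a 1-consistent algorithm was recently shown to be $S^* \approx 0.306$, which raises the question of what can be gained by settling for consistency $\alpha < 1$.
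We give a hardness construction for every $\alpha$, with values bounded by a constant independent of $n$, and an algorithm that matches it for all $\alpha \in [0.87, 1]$.
Over this range, the optimal robustness rises from $S^*$ to about $0.35$.
We also give a closed-form bound, which shows that the consistency of a $1/e$-robust algorithm is at most $1 - e^{e-4} < 0.7225$.
\end{abstract}

\section{Introduction}

In the secretary problem, $n$ candidates with values $v_1, \ldots, v_n \geq 0$ arrive in uniformly random order.
An algorithm learns each candidate's identity and value on arrival and must accept or reject on the spot, accepting at most once.
Its competitive ratio is the expected accepted value divided by $v^* = \max_i v_i$.
Without further information, the best ratio that can be guaranteed for all $n$ is $1/e$ \cite{Lin61,Dyn63}.

In the learning-augmented model of \cite{FY24}, the algorithm also receives predictions $\wh{v}_1, \ldots, \wh{v}_n$ in advance.
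It is \emph{$\alpha$-consistent} if its ratio is at least $\alpha$ whenever all predictions are exact, and \emph{$\beta$-robust} if its ratio is always at least $\beta$.
For 1-consistent algorithms, \cite{FY24} achieved robustness $0.215$ and ruled out anything above $0.348$.
The algorithm was improved to $0.221$ by \cite{KDB26}, and the hardness to $1/3 + o(1)$ by \cite{CL24}, whose construction has values that do not grow with $n$.
Recently, \cite{BCGY26} narrowed the answer to $[0.306, 0.307]$, and \cite{CT26} identified it as the value $S^* \approx 0.306$ of a stopping game.
These bounds all concern $\alpha = 1$.
While \cite{BCGY26} obtain tradeoff curves for two other kinds of prediction, the curve for this model has, to our knowledge, remained open.

\begin{goal}
\label{goal}
Given $\alpha$, how robust can an $\alpha$-consistent algorithm be? In particular, how much consistency must be given up to be $1/e$-robust?
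\end{goal}

We answer the first question exactly for $\alpha \in [0.87,1]$ and give a lower bound for the second.
\cref{thm:hardness} bounds the robustness by a function $F(\alpha)$, for every $\alpha$ and with constant values.
\cref{thm:closed} bounds $F$ in closed form (see \cref{tab:bounds}), and \cref{thm:tight} shows that $F(\alpha)$ is the optimal robustness when $\alpha \geq 0.87$.
At $\alpha = 0.87$ the optimum lies in $[0.3475, 0.3513]$, whereas mixing an optimal 1-consistent algorithm with the classical rule guarantees only about $0.319$.

\begin{table}[htb]
\centering
\begin{tabular}{lccccc}
\toprule
Consistency $\alpha$ & 1 & 0.95 & 0.9 & 0.87 & 0.8\\
Parameter $q$ & 0.8 & 0.82 & 0.85 & 0.87 & 0.92\\
\midrule
Robustness is at most & 0.3073 & 0.3278 & 0.3438 & 0.3513 & 0.3634\\
\bottomrule
\end{tabular}
\caption{The bound $U_q(\alpha)$ of \cref{thm:closed}, rounded up.}
\label{tab:bounds}
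\end{table}

Several ingredients come from earlier work.
At $\alpha = 1$, the game defining $F$ is the sentinel problem of \cite{CT26}, so $F(1) = S^*$.
Both \cite{CT26} and \cite{BCGY26} treat values above the largest prediction separately and allow early acceptance of the candidate predicted to be second best.
We also follow \cite{CT26} in joining the two regimes through a bound on the stopping time.
For $\alpha < 1$, we need new acceptance rules that stop less often and yet succeed with probability above $0.35$.
For hardness, \cite{CT26} pass from values to comparisons using \cite{GST23}.
We instead use an explicit, nearly scale-invariant distribution in the spirit of \cite{Sam81,Fer89}.
The closed form rests on the known Poisson structure of records when the number of arrivals is geometric (see \cite{BR91}), and on a dual argument as in \cite{BJS14}.

To define $F$, consider a game in which an unknown number $m \geq 1$ of ranked \emph{items} arrive at independent uniform times in $[0,1]$.
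A \emph{rule} $\pi$, possibly randomized, sees each arrival time and whether the arrival is a \emph{record}, i.e.\ the best so far.
It may accept one item on arrival, and it \emph{succeeds} if this is the best item.
Let $T_1$ be the first arrival time, $\theta = 1-\alpha$, and $h(t) = 1 - (t-\theta)^+$. Define
\[
A_m(\pi) = \E\big[h(T_1) \cdot \mathbf{1}\{\pi \text{ succeeds}\}\big],
\qquad
F_K(\alpha) = \sup_\pi \min_{1 \leq m \leq K} A_m(\pi),
\qquad
F(\alpha) = \inf_{K \geq 1} F_K(\alpha).
\]
Here $h(t)$ is the probability that an algorithm is still running at time $t$ if it accepts the predicted best candidate exactly when that candidate arrives after $\theta$.
Clearly $F$ is nonincreasing in $\alpha$.

We use two standard facts.
First, the $j^{th}$ arrival is a record with probability $1/j$, independently over $j$ and independently of the times.
Second, given the set of arrivals in $[0,t]$, the best of them arrives at a uniform time in $[0,t]$.
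So the \emph{threshold rule} that accepts the first record after time $\tau$ succeeds with probability at least $g(\tau) = \int_\tau^1 \frac{\tau}{t}\,dt = -\tau \ln \tau$.

\begin{theorem}
\label{thm:hardness}
For every $\delta \in (0,1)$ there are constants $R = \exp(O(\delta^{-5}))$ and $n_0 = O(\delta^{-7})$ such that, for all $\alpha \in [0,1]$ and $n \geq n_0$, no $\alpha$-consistent algorithm is better than $(F(\alpha) + \delta)$-robust, even if all values and predictions lie in $[1,R]$.
\end{theorem}

\begin{proof}
Let $K \geq 21$, $L \geq 1$, $\lambda > 0$ and $n > K$ be parameters, and put $s = e^\lambda$.
The prediction is $(s,1,\ldots,1)$, and $I_0$ denotes the instance on which it is exact.
For $1 \leq m \leq K$, the random instance $I_m$ is obtained by \emph{raising} a uniformly random set of $m$ candidates among $2, \ldots, n$.
One of them, chosen uniformly, gets a \emph{level} $\Phi$ that is uniform on $[0,L]$.
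Each of the others gets level $\Phi - E_i$, where the $E_i$ are independent exponentials of mean 1.
A candidate of level $\ell$ has value $s^{2 + \max\{\ell,0\}}$.
All values lie in $[1,R]$ for $R = s^{L+2}$.

Let \ALG{} be $\alpha$-consistent and $\beta$-robust on these instances. We turn it into a rule for the game in four steps.

\begin{enumerate}
\item \emph{From ratios to probabilities.}
On $I_0$, \ALG{} accepts candidate 1 with probability at least $\alpha - 1/s$.
On $I_m$, any candidate other than the one of level $\Phi$ gives ratio at most $1/s + s^{-\Phi} + \sum_i s^{-E_i}$.
Each of these $m+1$ terms has expectation at most $1/\lambda$.
So \ALG{} accepts the candidate of level $\Phi$ with probability at least $\beta - (K+1)/\lambda$.

\item \emph{Generating levels online.}
Let $f_m(\ell) = \frac{1}{m} \exp\big(\sum_{i=1}^m (\ell_i - \max_j \ell_j)\big)$.
The levels of $I_m$, listed in arrival order, have density $f_m/L$ on the set $\{\max_j \ell_j \in [0,L]\}$.

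In the game, we can assign levels to items without knowing $m$.
The first item gets a uniform level in $[0,L]$.
If $\mu$ is the highest of the first $j$ levels, the next item gets level $\mu + E/j$ if it is a record and $\mu - E$ otherwise, where $E$ is a fresh exponential of mean 1.
The conditional density of the new level $\ell$ is $\frac{j}{j+1} e^{-j(\ell - \mu)}$ for $\ell > \mu$ and $\frac{j}{j+1} e^{\ell - \mu}$ for $\ell < \mu$.
In both cases it equals $f_{j+1}/f_j$.
Hence the generated levels have density $f_m/L$ on the set $\{\ell_1 \in [0,L]\}$, and the best item has the highest level.

The two densities agree on their common support.
Their total variation distance is therefore the probability that $\ell_1 < 0$ in $I_m$, which is at most $\Pr(\Phi < E) \leq 1/L$.

\item \emph{Simulating \ALG.}
Define a rule $\sigma$ as follows.
It privately samples a uniform order of the $n$ candidates and a random seed for \ALG.
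When an item arrives at time $t$, it raises the candidate in position $\lceil nt \rceil$ to the level generated in Step 2 and runs \ALG{} up to that position.
It accepts the item if \ALG{} accepts that position.
It gives up if \ALG{} has stopped earlier, or on a \emph{collision}, meaning that the position belongs to candidate 1 or to an earlier item.

A collision has probability at most $(m + \binom{m}{2})/n \leq K^2/n$.
Given no collision, the order is uniform, the raised set is uniform and independent of the order, and the levels are independent of both.
So, up to the error in Step 2, \ALG{} faces $I_m$ in random order.
For every $m \leq K$,
\[
\Pr(\sigma \text{ succeeds}) \geq \beta - \frac{K+1}{\lambda} - \frac{1}{L} - \frac{K^2}{n}.
\]

\item \emph{Using consistency.}
Let $S_t$ be the event that \ALG, run on $I_0$ with the sampled order and seed, accepts nobody before position $\lceil nt \rceil$.
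The rule $\sigma$ can succeed only on $S_{T_1}$.
Candidate 1 is in position $\lceil nt \rceil$ or later with probability at most $1 - t + 1/n$.
By Step 1, \ALG{} accepts it before that position with probability at least $t - \theta - 1/s - 1/n$.
Thus $H(t) := \Pr(S_t) \leq h(t) + 1/\lambda + 1/n$.

Let $\pi$ be the rule that, on seeing $T_1 = t$, samples the order and seed conditioned on $S_t$ and then behaves like $\sigma$ (it gives up if $H(t) = 0$).
Then
\[
\Pr(\sigma \text{ succeeds}) = \E\big[H(T_1) \cdot \mathbf{1}\{\pi \text{ succeeds}\}\big] \leq A_m(\pi) + \frac{1}{\lambda} + \frac{1}{n}.
\]
\end{enumerate}

As $\pi$ does not depend on $m$, these steps give
\begin{equation}
\label{eq:hard}
\beta \leq F_K(\alpha) + \frac{K+2}{\lambda} + \frac{1}{L} + \frac{K^2+1}{n}.
\end{equation}

It remains to compare $F_K$ with $F$.
Let $\eta = K^{-1/3} < 1/e$, and let $\pi$ be any rule with $A_m(\pi) \geq \gamma$ for all $m \leq K$, where $\gamma \leq 1/e$.
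Define $\pi'$ to reject the $N$ items that arrive before time $\eta$.
With probability $\varphi(N) = \min\{1, 2N/(\eta K)\}$ it then uses the threshold rule with $\tau = 1/e$.
Otherwise it accepts whichever later item $\pi$ would accept.
For every $m \geq 1$,
\[
\E\,|\varphi(N) - \varphi(\eta m)| \leq \frac{2\,\E\,|N - \eta m|}{\eta \max\{K,m\}} \leq \frac{2}{\sqrt{\eta K}} = 2\eta .
\]
So, at a cost of $2\eta$, we may treat $\pi'$ as a mixture of its two branches with fixed weight $\varphi(\eta m)$.
The first branch has $A_m \geq 1/e - \E[T_1] = 1/e - \frac{1}{m+1}$, and $\frac{\varphi(\eta m)}{m+1} \leq 2/K \leq 2\eta$.
The second has $A_m \geq \gamma - \eta$ for $m \leq K$, and has weight zero for $m > K$.
Hence $A_m(\pi') \geq \gamma - 5\eta$ for all $m$, and $F \geq \min\{F_K, 1/e\} - 5\eta$.
Also $F_K \leq 1/e + O(1/K)$, the classical optimum for $K$ items.
Therefore $F_K \leq F + O(K^{-1/3})$, uniformly in $\alpha$.

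Choose $K = O(\delta^{-3})$ so that $F_K \leq F + \delta/4$, and set $\lambda = 4(K+2)/\delta$, $L = 4/\delta$ and $n_0 = \lceil 4(K^2+1)/\delta \rceil$.
Then \eqref{eq:hard} gives $\beta \leq F(\alpha) + \delta$, and $\ln R = \lambda (L+2) = O(\delta^{-5})$.
\end{proof}

\paragraph{A closed-form bound.}
Drawing $m$ from a geometric distribution makes the game solvable by hand.

\begin{theorem}
\label{thm:closed}
For every $q \in (0,1)$ with $q\alpha \geq 1 - 1/e$,
\[
F(\alpha) \leq U_q(\alpha) := \frac{1}{e} \left( \frac{1}{q} - \frac{1-q}{q^2} \big( e - 3 - \ln(1 - q\alpha) \big) \right).
\]
In particular, if $\alpha > 1 - e^{e-4}$ then $F(\alpha) < 1/e$, so for all large $n$ no algorithm is both $\alpha$-consistent and $1/e$-robust, even with constant values.
\end{theorem}

\begin{proof}
Let $p = 1-q$, draw $m$ with probability $pq^{m-1}$, and write $z = p + qt$.
For $t_1 < \cdots < t_j \leq t$, the density of seeing exactly these arrival times in $[0,t]$ is
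\[
\sum_{m \geq j} p q^{m-1} \frac{m!}{(m-j)!} (1-t)^{m-j} = \frac{p q^{j-1} j!}{z^{j+1}}.
\]
This has three consequences.
\begin{itemize}
\item $T_1$ has density $p/z^2$.
\item After $j \geq 1$ arrivals, the next one comes at rate $q(j+1)/z$. So records come at rate $q/z$ whatever the history, which is rate $1/z$ on the $z$-scale.
\item Given $m$, a record at the $j^{th}$ arrival is the best item with probability $j/m$. Inserting this factor multiplies the sum above by $z$, so a record at time $t$ is the best item with probability $z$.
\end{itemize}

Suppose a rule rejects the first item, and let $f$ be the conditional density, on the $z$-scale, with which it later accepts a record.
The record rate gives $z f(z) + \int_0^z f \leq 1$.
Multiply by $1 + \ln z$ and integrate over $[1/e,1]$ to get $\int_0^1 \max\{z, 1/e\} f(z)\,dz \leq 1/e$.
So this rule succeeds with conditional probability $\int z f(z)\,dz \leq 1/e$.
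Given $T_1 = t$, no rule can therefore succeed with probability above $\max\{z, 1/e\}$.

Put $z_0 = p + q\theta = 1 - q\alpha$, so that $p \leq z_0 \leq 1/e$ and $h(t) = 1 - (z - z_0)^+/q$. For every rule $\pi$,
\begin{align*}
\sum_{m \geq 1} p q^{m-1} A_m(\pi)
&\leq \frac{p}{q} \int_p^1 \frac{\max\{z, 1/e\}}{z^2}\,dz - \frac{p}{q^2} \int_{z_0}^1 (z - z_0) \frac{\max\{z, 1/e\}}{z^2}\,dz\\
&= \frac{1}{eq} - \frac{p}{q^2} \cdot \frac{e - 3 - \ln z_0}{e} = U_q(\alpha).
\end{align*}
Thus $(1 - q^K) F_K(\alpha) \leq U_q(\alpha)$, and we let $K \to \infty$.
Finally, $U_q(\alpha) < 1/e$ if and only if $q < e - 3 - \ln(1 - q\alpha)$.
When $1 - \alpha < e^{e-4}$, this inequality and $q\alpha \geq 1 - 1/e$ both hold for $q$ close to 1.
The last assertion then follows from \cref{thm:hardness}.
\end{proof}

\paragraph{Tightness for $\alpha \geq 0.87$.}
The matching algorithm meets both guarantees in the stronger sense of accepting the best candidate.

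\begin{theorem}
\label{thm:tight}
For every $\alpha \in [0.87,1]$, every $n$ and every $\delta > 0$, some algorithm accepts the best candidate with probability $\alpha$ when the predictions are exact, and with probability at least $F(\alpha) - \delta$ on every instance.
Hence $F(\alpha)$ is the supremum of the robustness that $\alpha$-consistent algorithms can guarantee for all $n$.
\end{theorem}

The algorithm sorts $n$ uniform samples from $[0,1]$ and assigns them to the arrivals in order, so the candidates have independent uniform arrival times $t_i$.
Relabel so that $\wh{v}_1 \geq \cdots \geq \wh{v}_n$.
Break all ties by comparing the pairs $(v_i, -i)$ and $(\wh{v}_i, -i)$ lexicographically, so the only possible equalities are $v_i = \wh{v}_i$.
Call candidate $i$ \emph{large} if $v_i > \wh{v}_1$, \emph{correct} if $v_i = \wh{v}_i$, and a \emph{mistake} otherwise. Set
\[
a = 0.24, \qquad b = 0.45, \qquad c = b + \tfrac{1}{2}(1-b)^2 = 0.60125,
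\]
and note that $\theta \leq 0.13$.
Until a large candidate arrives, the algorithm accepts a candidate $y$ if it is a record and one of the following holds.
\begin{enumerate}[(R1)]
\item $y = 1$ is correct, no mistake has arrived, and $t_y > \theta$.
\item $y$ is the first mistake to arrive, and $t_y > c$.
\item A mistake arrived before $y$, and $t_y > b$.
\item $v_y < \wh{v}_1$, every $i$ with $\wh{v}_i > v_y$ arrived strictly before $y$, and $t_y > a$.
\end{enumerate}
From the first large arrival onwards, it ignores all other candidates and feeds the large ones to a rule $\pi$ with $\min_{m \leq n} A_m(\pi) \geq F(\alpha) - \delta$.
Observe that (R4) can apply only after candidate 1 has arrived, and never if candidate 1 is correct, since no record can then follow it.

\begin{lemma}
\label{lem:stop}
Run (R1)--(R4) on any instance, with its large candidates never arriving. The probability of accepting someone by time $t$ is at most $(t - \theta)^+$.
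\end{lemma}

\begin{proof}
If a record arrives in $(r,t]$, then the best arrival in $[0,t]$ comes after $r$.
Given the set of arrivals in $[0,t]$, this has probability at most $(1 - r/t)^+$.
There are three cases.
\begin{enumerate}
\item Candidate 1 is large.

Nobody is accepted before $b$. For $t \geq b$, the probability is at most $1 - b/t \leq t - (2\sqrt{b} - 1) \leq t - \theta$.

\item Candidate 1 is a mistake.

Nobody is accepted before $a$, and nobody is accepted before $b$ unless candidate 1 has arrived.
For $t \geq a$, splitting on whether $t_1 \leq t$ bounds the probability by
\[
t\left(1 - \frac{a}{t}\right) + (1-t)\left(1 - \frac{b}{t}\right)^+ \leq t - a + (1 - \sqrt{b})^2 < t - 0.13 \leq t - \theta.
\]

\item Candidate 1 is correct.

Up to time $b$ only (R1) applies, which settles $t \leq b$.
For $t > b$, let $p(r)$ be the probability that a mistake has arrived by time $r$.
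Nobody is ever accepted if $t_1 \leq \theta$, or if $\theta < t_1 < b$ and a mistake precedes candidate 1.
If $t_1 > t$, an acceptance by time $t$ needs a mistake in $[0,t]$ and a record in $(b,t]$.
So the probability is at most
\[
(t - \theta) - \int_\theta^b p(r)\,dr + (1-t)\,p(t)\left(1 - \frac{b}{t}\right).
\]
As $p$ is concave with $p(0) = 0$, the ratio $p(r)/r$ is nonincreasing.
With $\kappa = p(b)/b$, the integral is at least $\kappa (b^2 - \theta^2)/2 \geq 0.09\kappa$.
The last term is at most $\kappa (1-t)(t-b) \leq \kappa (1-b)^2/4 \leq 0.08\kappa$. \qedhere
\end{enumerate}
\end{proof}

\begin{lemma}
\label{lem:small}
If no candidate is large, (R1)--(R4) accept the best candidate with probability at least $0.3518$.
\end{lemma}

\begin{proof}
If candidate 1 is correct, it is the best.
It is accepted whenever $t_1 > b$ and no earlier record arrives after $b$, which has probability at least $g(b) > 0.359$.
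So assume that candidate 1 is a mistake.

Let $i^*$ be the best candidate and $t^*$ its arrival time.
Let $\cM$ be the set of mistakes other than $i^*$, let $M = |\cM|$, and let $u$ be the first arrival time in $\cM$, with $u = 1$ if $M = 0$.
Let $D = \{i : \wh{v}_i > v^*\}$ and $k = |D|$.
The set $D$ contains candidate 1 and consists of mistakes.
If $v^* > \wh{v}_{i^*}$, then $D \subseteq \cM$ and we let $w$ be the last arrival time in $D$.
Otherwise we let $w = 1$.
In both cases $w \geq u$. Define
\[
T = \min\big\{\max\{u,b\}, \max\{w,a\}\big\}, \qquad T_0 = \min\big\{b, \max\{w,a\}\big\}.
\]
Then $T = T_0 + (u-b)^+ \geq u$, and $T$ is independent of $t^*$.

If $t^* > T$, then $i^*$ satisfies (R3) or (R4).
In the other direction, a candidate $y$ arriving before $i^*$ can be accepted only if
\begin{equation}
\label{eq:only}
t_y > T \qquad \text{or} \qquad t_y = u > c.
\end{equation}
This is clear for (R2) and (R3).
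For $y$ to satisfy (R4), all of $D$ must have arrived, and we need $\wh{v}_{i^*} < v_y < v^*$ because $i^*$ has not arrived.
So $t_y > \max\{w,a\}$ in that case.

Our main claim is that
\begin{equation}
\label{eq:main}
\Pr(i^* \text{ is accepted and } t^* > T) \geq \E[g(T)].
\end{equation}
Condition on $t^* = t$ and on the set $X$ of earlier arrivals.
These determine whether $T < t$.
For $t > b$ this means $X \cap \cM \neq \emptyset$, and for $t \leq b$ it means $t > a$ and $w < t$.
Suppose $T < t$, and let $x$ be the best candidate in $X$.

Nobody is accepted before $t$ provided that $t_x \leq T$ and we do not have $t_x = u > c$.
Indeed, an accepted $y$ is a record, so $t_y \leq t_x \leq T$.
By \eqref{eq:only}, $t_y = u > c$, which gives $T = u$ and hence $t_x = u > c$.
We show that the proviso holds with conditional probability at least $\E[T]/t$.

\begin{itemize}
\item Suppose $x \notin \cM$. Then $t_x$ is uniform on $[0,t]$ and independent of $T$ and $u$, so the probability is exactly $\E[T]/t$.

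\item Suppose $x \in \cM$. The proviso holds on each of the disjoint events $\{t_x \leq T_0\}$ and $\{b < t_x = u \leq c\}$.

The first event has probability at least $\E[T_0]/t$.
This is an equality unless $t_x$ is one of the times defining $w$.
If it is, then $t_x \leq w$, the event equals $\{t_x \leq b\}$, and its probability is $\min\{1, b/t\} \geq \E[T_0]/t$.

The second event has probability at least $\E[(u-b)^+]/t$.
Both quantities vanish for $t \leq b$.
For $t > b$, let $j = |X \cap \cM|$ and $\psi(r) = (1 - r/t)^{j-1}$. We need
\[
\int_b^{\min\{c,t\}} \psi(r)\,dr \geq \int_b^t \psi(r) \left(1 - \frac{r}{t}\right) dr .
\]
This is immediate for $t \leq c$.
For $t > c$, since $\psi$ is nonincreasing, the difference of the two sides is
\[
\int_b^c \psi(r) \frac{r}{t}\,dr - \int_c^t \psi(r)\left(1 - \frac{r}{t}\right) dr \geq \psi(c) \left( c - b - \frac{(t-b)^2}{2t} \right) \geq 0,
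\]
by the choice of $c$.
Adding the two events gives $\E[T]/t$.
\end{itemize}
Removing the conditioning, the left side of \eqref{eq:main} is at least $\E \int_T^1 \frac{T}{t}\,dt = \E[g(T)]$, as claimed.

Next, $g(T) = g(\max\{u,b\}) + g(T_0) - g(b)$, because either $u \leq b$ or $T_0 = b$.
Using $g'(r) = -(1 + \ln r)$,
\[
\E[g(T)] = G_M + \int_a^b \Pr(w < r)(1 + \ln r)\,dr,
\qquad \text{where} \quad
G_M = g(b) - \int_b^1 (1-r)^M (1 + \ln r)\,dr .
\]
As $b > 1/e$, the sequence $G_M$ is increasing.
We now add a way of winning that is disjoint from $\{t^* > T\}$.

\begin{enumerate}
\item $i^*$ is correct.

Then $w = 1$, $\E[g(T)] = G_M$ and $1 \leq k \leq M$.
If $a < t^* < b$ and all of $D$ precedes $i^*$, then $i^*$ satisfies (R4), and by \eqref{eq:only} nobody is accepted earlier.
This has probability $\int_a^b t^k\,dt$, so the total is at least $G_M + \int_a^b t^M\,dt$.

\item $i^*$ is a mistake.

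If $c < t^* < u$, then $i^*$ satisfies (R2), and by \eqref{eq:only} nobody is accepted earlier.
This has probability $(1-c)^{M+1}/(M+1)$.
Moreover, $\Pr(w < r)$ is either identically $0$ or equal to $r^k$.
Since $1 + \ln r$ changes from negative to positive at $1/e$,
\[
\int_a^b r^k (1 + \ln r)\,dr \geq e^{1-k} \int_a^b r(1 + \ln r)\,dr = e^{1-k} \left[ \frac{r^2}{4} + \frac{r^2}{2} \ln r \right]_a^b > -0.00353 .
\]
So the total is at least $G_M + (1-c)^{M+1}/(M+1) - 0.00353$.
\end{enumerate}

\begin{table}[htb]
\centering
\begin{tabular}{lccccc}
\toprule
$M$ & 0 & 1 & 2 & 3 & $\geq 4$\\
\midrule
$G_M$ & 0 & 0.28022 & 0.33422 & 0.34998 & 0.35552\\
$G_M + \int_a^b t^M\,dt$ & -- & 0.35267 & 0.35998 & 0.35940 & 0.35552\\
$G_M + (1-c)^{M+1}/(M+1)$ & 0.39875 & 0.35972 & 0.35535 & 0.35630 & 0.35552\\
\bottomrule
\end{tabular}
\caption{Lower bounds for the proof of \cref{lem:small}.}
\label{tab:cases}
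\end{table}

Integration by parts gives
\[
G_M = g(b) - \frac{1}{M+1} \left( (1 + \ln b)(1-b)^{M+1} - \ln b - \sum_{i=1}^{M+1} \frac{(1-b)^i}{i} \right),
\]
from which \cref{tab:cases} follows.
Case 1 yields at least $0.35267$, and Case 2 at least $0.35535 - 0.00353 > 0.3518$.
\end{proof}

\begin{proof}[Proof of \cref{thm:tight}]
With exact predictions only (R1) can apply, and candidate 1 is accepted with probability $1 - \theta = \alpha$.

If no candidate is large, \cref{lem:small} gives success probability at least $0.3518$.
This exceeds $F(\alpha)$, since $F(\alpha) \leq F(0.87) \leq U_{0.87}(0.87) < 0.3513$ by \cref{thm:closed}.

If there are $m \geq 1$ large candidates, the best candidate is among them.
Condition on their arrival times, the first being $T_1$, and on the randomness of $\pi$.
Before $T_1$, the algorithm behaves as in \cref{lem:stop}, and that run depends only on the other candidates' times.
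So it reaches $T_1$ with probability at least $h(T_1)$, and succeeds overall with probability at least $A_m(\pi) \geq F(\alpha) - \delta$.
Optimality follows from \cref{thm:hardness}.
\end{proof}

\paragraph{The value at $\alpha = 0.87$.}
We verify that $F(0.87) \geq 0.3475$ using the threshold rule with $\tau = 2/7$.
Put $x = 1 - \tau$ and $d_m = x^{m+1}/(m(m+1))$.
Let $Q_m(r)$ be the probability that $T_1 > r$ and the rule succeeds, so that $A_m = Q_m(0) - \int_\theta^1 Q_m(r)\,dr$.
For $r \geq \tau$ we have $Q_m(r) = (1-r)^m/m$, whose integral over $[\tau,1]$ is $d_m$.
For $r < \tau$, splitting on the rank of the best item that arrives before $\tau$ gives
\[
Q_m(r) = \frac{x^m}{m} + (\tau - r) \sum_{k=1}^{m-1} \frac{x^k (1-r)^{m-1-k}}{k}.
\]
Equivalently, $Q_1 = x$ and $Q_{m+1} = (1-r) Q_m - d_m$.
Hence $A_m = Q_{m+1}(0) - J_m$, where $J_m = \int_\theta^\tau Q_m(r)\,dr$.
Integrating these polynomials with $\theta = 0.13$ shows that $A_1, \ldots, A_6$ are at least
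\[
0.3479, \quad 0.3500, \quad 0.3476, \quad 0.3475, \quad 0.3484, \quad 0.3496,
\]
respectively, and that $J_6 < 0.0112$.
The recursion also gives $J_{m+1} \leq 0.87 J_m$.
So for $m \geq 7$ we have $A_m \geq g(2/7) - 0.87 \cdot 0.0112 > 0.348$.

\paragraph{What remains of \cref{goal}.}
We have not shown that $F(\alpha)$ is attainable when $\alpha < 0.87$, because the guarantee of \cref{lem:small} stays at $0.3518$ while $F$ may keep rising.
In that range, our results place the optimal robustness between $0.3475$ and $F(\alpha) \leq 1/e$.
In particular, the best consistency of a $1/e$-robust algorithm is at most $0.7225$, and its exact value is open.

\end{document}
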